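# Do Shapley values find the variables behind an outcome shift?

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical decomposition of Feng et al. (2024) attributes a change in $p(Y\mid X)$ to individual variables. It scores a subset by how well that subset, together with the source risk, reproduces the target risk, and it reports the Shapley values of this score. We ask whether the variables that actually shifted receive the credit. In general they can be ranked last, even with independent features and a logistic source risk. For single-index source risks and independent log-concave features, we give a sharp positive answer with no restriction on the form of the shift. However many features there are, $k$ variables that explain the shift receive at least a $1/(k+1)$ share of the credit, and this bound is optimal. The largest share that any attribution rule can guarantee is $1/2$. Revising the model on the $K$ top-ranked variables comes within $O(k^3/K)$ of the best revision on any $k$ variables, and this order is also optimal. Dimension-free bounds persist for binned risks and for well-conditioned dependent features.

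## 1 Introduction

A variable-level explanation of a performance gap is useful if it tells a deployment team where to intervene. For shifts in the outcome distribution, Feng et al. (2024) build such an explanation from *partial shifts*. Each candidate subset of variables is allowed to revise the source risk $Q$, and is scored by how much of the shift the revision captures. The Shapley values of these scores rank the variables, and the model can then be revised on the top few.

Consider a hospital where a new protocol changes how one laboratory value affects readmission. One would like that variable to receive all the credit, at least when the features are independent. It does not. Once $Q$ is known, the other features carry information about the laboratory value, and together they may determine it. Credit therefore leaks to variables that had no part in the shift. If the leak grew with the number of features, the ranking would be uninformative in large problems.

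This paper determines how large the leak can be. The table gives the worst case for independent features when $k\ge2$ of the $m$ variables explain the shift.

| Setting | Share of credit for the $k$ variables | Top-ranked variables needed to explain $1-\varepsilon$ of the shift |
|---|---|---|
| Ordinary Shapley effects, without $Q$ (Owen, 2014) | $1$ | $k$ |
| Single-index $Q$, log-concave features | $1/(k+1)$ | $\Theta(k^3/\varepsilon)$ |
| Single-index $Q$, arbitrary features | tends to $0$ as $m$ grows | unbounded as $m$ grows |

The middle row includes the Gaussian and uniform logistic simulations of Feng et al. The bounds rest on one structural fact: after conditioning on a single index, variance is controlled by *pairs* of variables, much as it is controlled by single variables under independence.

## 2 Prior work

**Explaining outcome shifts.** Feng et al. (2024) define the values studied here, propose estimators, and support the resulting rankings by experiments. Singh et al. (2025) use the same partial shifts to test whether a given subset is an adequate explanation. Neither paper bounds the Shapley values of the shifted variables or the quality of the top-ranked set.

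**Shapley values and relevance.** For independent inputs, Owen (2014) shows that Shapley effects lie between the first-order and total Sobol' indices, so irrelevant inputs receive zero. Under dependence these properties fail (Owen and Prieur, 2017; Iooss and Prieur, 2019), and selection by Shapley rank can go wrong (Fryer et al., 2021). Recent work studies which null variables receive zero importance (Raskutti et al., 2026) or changes the allocation to discount proxies (Cho and Joseph, 2026). Here the dependence is created by the value function itself, and we bound its effect sharply.

**Variance inequalities under a constraint.** Inequalities governed by how often pairs of coordinates are covered are known for spheres and permutations (Barthe et al., 2011). Caputo and Salez (2024) approach them through contractive couplings, including on $\ell_p$ spheres. We use that strategy for arbitrary log-concave marginals, with the monotonicity theorem of Efron (1965) and the standard passage from contraction to a spectral gap (Chen, 1998). We also use the commutation of disjoint updates, as Caputo (2008) does. For dependent features without a constraint, Ascolani et al. (2024) prove variance factorization with the condition number as constant. Our constrained version uses a dual certificate, an idea applied to hit-and-run by Kook and Vempala (2026).

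In short, the analytic methods have precedents. To our knowledge, the attribution guarantees and their matching lower bounds are new.

## 3 The detailed outcome decomposition

### 3.1 Value of a partial shift

Let $W$ be the baseline variables, $Z=(Z_j)_{j\in N}$ with $N=\{1,\dots,m\}$ the remaining features, and $Y$ a binary outcome. Write $q(W,Z)$ and $r(W,Z)$ for the probability that $Y=1$ in the source and target domains, and put $Q=q(W,Z)$. Expectations and the $L^2$ norm refer to the target distribution of $(W,Z)$. We assume $\|r-q\|>0$.

The $s$-partial outcome shift has risk $\mathbb E[r\mid W,Q,Z_s]$. Under 0-1 loss, the conditional expected loss of any classifier is an affine function of the risk with slope $\pm1$. The value $v_{\mathtt Y}(s)$ of Feng et al. therefore equals

$$
v(s)=1-\frac{\big\|r-\mathbb E[r\mid W,Q,Z_s]\big\|^2}{\|r-q\|^2}.
$$

This is also the fraction of the excess Brier score of $q$ removed by the best revision based on $(W,Q,Z_s)$. We say that $s$ *explains the shift* if $v(s)=1$, that is, if $r$ is a function of $(W,Q,Z_s)$.

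Let $\phi_j\ge0$ be the Shapley values of $v$, and write $\phi(s)=\sum_{j\in s}\phi_j$. The total credit assigned to variables is $\Phi=\phi(N)=1-v(\emptyset)$. Let $\hat s_K$ be a set of $K$ variables with the largest Shapley values.

For estimation, Feng et al. replace $Q$ in the conditioning by the interval $Q_{\mathtt{bin}}$ in which it falls. We call the result the *binned* decomposition. All statements below concern population values.

### 3.2 Conditions

**Condition 3.1 (single-index source).** $q(w,z)=g(w,\beta(w)^\top z)$, where each $g(w,\cdot)$ is strictly increasing.

**Condition 3.2 (independent features).** Given $W$, the variables $Z_1,\dots,Z_m$ are independent and have log-concave densities.

**Condition 3.3 (dependent features).** Given $W=w$, the vector $Z$ has density $e^{-\Psi_w}$ on $\mathbb R^m$. The function $\Psi_w$ is smooth and $\Gamma_w\preceq\nabla^2\Psi_w\preceq\kappa\Gamma_w$ for a positive diagonal matrix $\Gamma_w$.

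Conditions 3.2 and 3.3 are alternatives. For Gaussian features, $\kappa$ can be any upper bound on the condition number of the correlation matrix given $W$. Nothing is assumed about $r$.

## 4 Guarantees

It is convenient to work with the variables that are hidden. For $H\subseteq N$ define

$$
R_Hh=\mathbb E[h\mid W,Q,Z_{N\setminus H}],\qquad c(H)=1-v(N\setminus H)=\frac{\|r-R_Hr\|^2}{\|r-q\|^2}.
$$

The function $c$ is nondecreasing, with $c(\emptyset)=0$ and $c(N)=\Phi$. A *pair cover* of $H$ is a family of weights $\alpha_T\ge0$, indexed by $T\subseteq H$, such that $\sum_{T\ni i,j}\alpha_T\ge1$ for all $i,j\in H$, including $i=j$.

**Lemma 4.1.** *Assume Condition 3.1, and either Condition 3.2 (with $\kappa=1$) or Condition 3.3. For every square-integrable $h(W,Z)$ and every pair cover of $H$,*

$$
\|h-R_Hh\|^2\le\kappa\sum_T\alpha_T\|h-R_Th\|^2. \tag{1}
$$

*In particular, $c(H)\le\kappa\sum_T\alpha_Tc(T)$. Under Condition 3.2, the same holds with $Q_{\mathtt{bin}}$ in place of $Q$.*

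All proofs are in the Appendix.

### 4.1 Independent features

**Theorem 4.2.** *Assume Conditions 3.1 and 3.2. Every subset $s$ of size $k$ satisfies the following.*

*(a) For every $j\notin s$, $\;v(s\cup j)-v(s)\le(k+1)(k+2)\,\phi_j$.*

*(b) $\displaystyle 1-v(s)\le\binom{k+2}{2}\phi(N\setminus s)$.*

*(c) $\displaystyle \phi(s)\ge\frac{\Phi}{k+1}-2\,(1-v(s))$.*

By (a), a variable with a small Shapley value cannot add much to any small revision. By (b), a small set that holds nearly all the credit explains nearly all the shift. Part (c) goes in the other direction. For example, a single variable that explains the shift always receives at least half of the credit.

Part (a) yields a guarantee for revising the model on the top-ranked variables. The shift need not be sparse.

**Theorem 4.3.** *Assume Conditions 3.1 and 3.2. If $\phi_j\le\tau$ for all $j$ outside a set $\hat s$, where $\tau\ge0$, then for every $k$,*

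$$
v(\hat s)\ge\max_{|s|\le k}v(s)-\frac{k(k+1)(k+2)}{3}\,\tau .
$$

*In particular,*

$$
v(\hat s_K)\ge\max_{|s|\le k}v(s)-\frac{k(k+1)(k+2)}{3(K+1)}.
$$

The first form also applies to estimated rankings. Given simultaneously valid upper confidence limits for the $\phi_j$, one keeps every variable whose limit exceeds $\tau$.

### 4.2 Dependent features and binned risks

**Theorem 4.4.** *In any setting of Lemma 4.1, let $|s|=k\ge1$ and $\delta=1-v(s)$. Then*

$$
\phi(s)\ge\frac{\Phi}{3\kappa^2k^2}-\delta,
\qquad
1-v(\hat s_K)\le3\kappa^2k^2\Big(\frac{k\,\Phi}{K+1}+\delta\Big).
$$

*Theorem 4.2(b) holds with an extra factor $\kappa$ on the right. For the binned decomposition under Conditions 3.1 and 3.2, parts (b) and (c) hold unchanged.*

For a shift explained by $k$ variables, the order $k^3/K$ is therefore the same as under independence.

### 4.3 The best possible attribution

One may ask whether a different allocation of $\Phi$ would avoid the leak.

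**Theorem 4.5.** *Assume Conditions 3.1 and 3.2. There are weights $\gamma_e\ge0$, indexed by subsets $e$ of size one or two, such that*

$$
\sum_e\gamma_e=\Phi,\qquad \sum_{e\subseteq H}\gamma_e\le c(H)\quad\text{for all }H.
$$

*The attribution $\psi_j=\sum_{e\ni j}\gamma_e/|e|$ sums to $\Phi$ and satisfies*

$$
\psi(s)\ge\tfrac12\,\big(v(s)-v(\emptyset)\big)\quad\text{for all }s.
$$

*No attribution summing to $\Phi$ can guarantee a constant above $1/2$, even for explaining sets of one prescribed size.*

At the level of pairs nothing leaks: if $s$ explains the shift, every $e$ with $\gamma_e>0$ meets $s$. The loss arises only when a pair's credit is divided between its members. The weights solve a linear program in the $2^m$ values of $v$, so we offer this rule as a benchmark.

## 5 Examples

### 5.1 Leakage in a published simulation

Feng et al. compare methods on independent uniform features and logistic risks. The coefficients of $(W,Z_1,\dots,Z_5)$ change from $(0.2,0.4,2,0.25,0.1,0.1)$ to $(0.2,-0.4,0.8,0.1,0.1,0.1)$. Thus $\{1,2,3\}$ explains the shift. So does $\{1,4,5\}$, because

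$$
\operatorname{logit}r=0.4\operatorname{logit}Q+0.12\,W-0.56\,Z_1+0.06\,(Z_4+Z_5).
$$

Neither $\{1,4\}$ nor $\{1,5\}$ explains it. Hence $Z_4$ and $Z_5$ have positive Shapley values, although their coefficients did not change.

### 5.2 The bounds are sharp

Call a model *Gaussian-logistic* if $Z\sim\mathcal N(0,I)$ is independent of $W$ and $\operatorname{logit}q=\beta(W)^\top Z$. Such models satisfy all three conditions, with $\kappa=1$.

**Theorem 5.1.** *The following hold within Gaussian-logistic models.*

*(i) For every $k\ge1$, none of the constants $(k+1)(k+2)$, $\binom{k+2}2$ and $1/(k+1)$ in Theorem 4.2 can be improved. For the last, this remains true when $s$ is the unique smallest explaining set.*

*(ii) For every $k\ge2$ and $K\ge1$, there is a model in which $k$ variables explain the shift and*

$$
1-v(\hat s_K)\ge\frac{k^3}{k^3+16K}.
$$

Together with Theorem 4.3, this shows that for $\varepsilon\le1/2$, order $k^3/\varepsilon$ top-ranked variables are necessary and sufficient in the worst case.

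### 5.3 Independence alone guarantees nothing

**Theorem 5.2.** *Let $m\ge2$, and let $u$ be any nondecreasing set function with $u(\emptyset)=0$ and $u(t)=1$ whenever $|t|\ge m-1$. There are independent, finitely supported features and a target risk such that $v=u$, with $\operatorname{logit}q=\sum_jZ_j$.*

For instance, fix a set $s$ of size $k\ge2$ and a number $K\ge k$. Let $u(t)=1$ if $t\supseteq s$ or $|t\setminus s|>K$, and let $u(t)=0$ otherwise. For large $m$, the set $s$ is the unique smallest explanation, yet

$$
\phi(s)=\binom{K+k}{k}\Big/\binom mk<\frac km .
$$

By symmetry, the variables of $s$ are ranked last, and $v(\hat s_K)=0$.

## 6 Discussion

Conditioning on the source risk lets a partial shift reduce to no shift when the domains agree. The price is that unshifted variables receive credit. For single-index source risks and the log-concave features considered here, this price is bounded in terms of the size of the explanation, regardless of the number of features. A team should therefore be prepared to revise on more variables than actually shifted. A low Shapley value is quantitative evidence that a variable can be left out of a small revision.

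Some questions remain. The bounds on the ranking match in order but not in their constants. We do not know whether the share $k^{-2}$ under dependence is optimal. The positive results also do not cover binary features such as diagnosis codes, and Theorem 5.2 shows that discrete features need a further assumption.

**Impact statement.** Attributions of this kind may guide changes to deployed models. Our results caution against reading positive importance as evidence that a variable's effect has changed.

## A Contents of the Appendix

- Section B proves Lemma 4.1.
- Section C derives Theorems 4.2–4.5 by constructing pair covers from a random ordering of the variables.
- Section D constructs the examples in Theorems 5.1 and 5.2.

Throughout, each $R_H$ is an orthogonal projection, and $R_TR_H=R_HR_T=R_H$ when $T\subseteq H$.

## B Proof of Lemma 4.1

### B.1 A monotone coupling

The following is a coupling form of Efron's theorem.

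**Lemma B.1.** *Let $\pi_1,\dots,\pi_n$ be bounded log-concave functions, positive exactly on open intervals $I_1,\dots,I_n$, and all integrable except possibly one. For $t\in I_1+\dots+I_n$, let $\nu_t$ be the law on $\{\sum_j x_j=t\}$ with density proportional to $\prod_j\pi_j(x_j)$. If $t\le t'$, there are $X\sim\nu_t$ and $X'\sim\nu_{t'}$ with $X\le X'$ coordinatewise.*

*Proof.* The case $n=1$ is trivial. For $n\ge2$, the convolution $\rho=\pi_2*\dots*\pi_n$ is log-concave. Under $\nu_t$, the variable $X_1$ has density proportional to $\pi_1(x)\rho(t-x)$, and $V=t-X_1$ has density proportional to $\rho(y)\pi_1(t-y)$. By log-concavity, both families have monotone likelihood ratio in $t$, so their quantiles are nondecreasing in $t$.

Take $X_1$ and $X_1'$ to be the $U$-quantiles of their laws, for one uniform variable $U$. Then $V$ and $V'$ are the $(1-U)$-quantiles of theirs. Hence $X_1\le X_1'$ and $V\le V'$. Given $V$ and $V'$, couple the remaining coordinates by induction. ∎

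### B.2 Independent features

We may assume $H\ne\emptyset$. Fix $W$ and $Z_{N\setminus H}$; it suffices to prove (1) conditionally. Rescale the coordinates so that $\beta_j\in\{0,1\}$, and call $j$ *active* if $\beta_j=1$.

The state space is the product of the open supports of the $Z_j$, $j\in H$. The operator $R_T$ is given by a Markov kernel. It redraws the inactive coordinates in $T$ from their marginals, and the active coordinates in $T$ from their law given their own sum. Put

$$
\Lambda=\sum_T\alpha_T\ge1,\qquad P=\Lambda^{-1}\sum_T\alpha_TR_T,\qquad\theta=1-1/\Lambda .
$$

*Contraction.* Let $x$ and $y$ have the same active sum, and set $\eta=x-y$. Let $\eta^+(T)$ and $\eta^-(T)$ be the sums of the positive and negative parts of $\eta_j$ over active $j\in T$. Then $\eta^+(H)=\eta^-(H)=:d$.

Couple the two updates of $T$ by using identical draws for inactive coordinates and Lemma B.1 for active ones. After the update, the $\ell_1$ distance within $T$ is $|\eta^+(T)-\eta^-(T)|$. The total distance therefore falls by

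$$
\sum_{j\in T\text{ inactive}}|\eta_j|+2\min\{\eta^+(T),\eta^-(T)\}.
$$

If $d>0$, the minimum is at least $\eta^+(T)\eta^-(T)/d$. The cover property gives

$$
\sum_T\alpha_T\,\eta^+(T)\eta^-(T)=\sum_{i,j\text{ active}}\eta_i^+\eta_j^-\sum_{T\ni i,j}\alpha_T\ge d^2 .
$$

So the $\alpha$-weighted decrease is at least $\sum_{j\text{ inactive}}|\eta_j|+2d=|\eta|_1$, which also holds if $d=0$. Hence $\operatorname{Lip}(Ph)\le\theta\operatorname{Lip}(h)$, where $\operatorname{Lip}$ is the $\ell_1$ Lipschitz constant over pairs of points with the same active sum.

*From contraction to variance.* Let $h$ be bounded and Lipschitz, with $h_0=h-R_Hh\ne0$. Let $Z_H'$ be a conditionally independent copy of $Z_H$ given the active sum. Since $P^nh_0=P^nh-R_HP^nh$,

$$
\|P^nh_0\|^2\le\tfrac12\,\theta^{2n}\operatorname{Lip}(h)^2\,\mathbb E|Z_H-Z_H'|_1^2 .
$$

The expectation is finite by log-concavity. As $P$ is self-adjoint, Jensen's inequality for its spectral measure gives

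$$
\left(\frac{\langle h_0,Ph_0\rangle}{\|h_0\|^2}\right)^{2n}\le\frac{\|P^nh_0\|^2}{\|h_0\|^2}.
$$

Letting $n\to\infty$ yields $\langle h_0,Ph_0\rangle\le\theta\|h_0\|^2$. Therefore

$$
\sum_T\alpha_T\|h-R_Th\|^2=\Lambda\langle h_0,(I-P)h_0\rangle\ge\|h_0\|^2 .
$$

Bounded Lipschitz functions are dense in $L^2$, which proves (1).

*Binned risks.* Fix also the value of $Q_{\mathtt{bin}}$. If $H$ has no active coordinate, nothing changes. Otherwise, the active sum over $H$ is restricted to an interval $J$, which we may take to be open. Add an active coordinate $z_0$ equal to minus that sum, with $\pi_0=\mathbf 1_{-J}$.

The active coordinates now have the law $\nu_0$ of Lemma B.1, and $R_T$ is the kernel above for the block $T\cup\{0\}$. These blocks, with weights $\alpha_T$, form a pair cover of $H\cup\{0\}$. The same argument applies on the set where the active sum is zero.

### B.3 Dependent features

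Fix $W$ and rescale the coordinates so that $\Gamma_w=I$. Let $V_T$ be the space of vectors supported on $T$ and orthogonal to $\beta$, and let $\Pi_T$ be the orthogonal projection onto it. We may assume $V_H\ne\{0\}$. Section B.2, applied to a standard normal vector and linear $h$, gives

$$
M:=\sum_T\alpha_T\Pi_T\succeq I\quad\text{on }V_H .
$$

Now fix $Z_{N\setminus H}$ and $\beta^\top Z$. The conditional law lives on a translate of $V_H$. It has a density $e^{-\Psi}$ there, with $I\preceq\nabla^2\Psi\preceq\kappa I$, and $R_T$ is conditional expectation along translates of $V_T$. All derivatives below are taken within $V_H$.

For a smooth, compactly supported vector field $u$, put $\mathcal Du=\operatorname{div}u-\nabla\Psi\cdot u$. Integration by parts gives

$$
\|\mathcal Du\|^2=\mathbb E\big[\operatorname{tr}((\nabla u)^2)+u^\top\nabla^2\Psi\,u\big]. \tag{2}
$$

It also gives $R_T\mathcal Du=0$ whenever $u$ takes values in $V_T$.

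For $\zeta\in C_c^\infty$, set $u_T=\Pi_TM^{-1}\nabla\zeta$, so that $\sum_T\alpha_Tu_T=\nabla\zeta$. Every $a\in V_H$ satisfies

$$
\sum_T\alpha_T|\Pi_TM^{-1}a|^2=a^\top M^{-1}a\le|a|^2 .
$$

Apply this to $\nabla\zeta$ and to the columns of $\nabla^2\zeta$. Together with (2) and $\operatorname{tr}(B^2)\le\|B\|_F^2$, it gives

$$
\sum_T\alpha_T\|\mathcal Du_T\|^2\le\mathbb E\|\nabla^2\zeta\|_F^2+\kappa\,\mathbb E|\nabla\zeta|^2\le\kappa\|\mathcal D\nabla\zeta\|^2 .
$$

By Cauchy–Schwarz,

$$
\langle h,\mathcal D\nabla\zeta\rangle=\sum_T\alpha_T\langle h-R_Th,\mathcal Du_T\rangle
\le\Big(\kappa\sum_T\alpha_T\|h-R_Th\|^2\Big)^{1/2}\|\mathcal D\nabla\zeta\| .
$$

For a probability density $e^{-\Psi}$ on a Euclidean space with $\Psi$ smooth, the functions $\mathcal D\nabla\zeta$, $\zeta\in C_c^\infty$, are dense among the mean-zero functions in $L^2$ (Cordero-Erausquin et al., 2004). Letting $\mathcal D\nabla\zeta\to h-R_Hh$ proves (1). ∎

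## C Proofs of the guarantees

**Notation.** Write $\Delta_j(H)=c(H\cup j)-c(H)\ge0$. Reversing the order in the permutation formula for Shapley values gives $\phi_j=\mathbb E\,\Delta_j(H_j)$, where $H_j$ is the set of predecessors of $j$ in a uniformly random ordering of $N$.

A set $s$ of size $k$ cuts the other variables in this ordering into consecutive, possibly empty *gaps* $G_1,\dots,G_{k+1}$. A given order of $s$ and given gaps occur together with probability $\prod_l|G_l|!/m!$. Hence the gaps are exchangeable and independent of the order of $s$.

### C.1 Marginal costs are subadditive

**Lemma C.1.** *Assume Conditions 3.1 and 3.2. If $H$, $H'$ and $\{j\}$ are disjoint, then $\Delta_j(H\cup H')\le\Delta_j(H)+\Delta_j(H')$.*

*Proof.* Rescale the norm so that $\|r-q\|=1$. Then $\Delta_j(H)=\|(R_H-R_{H\cup j})r\|^2$. Given $W$, the kernel of $R_T$ reads and changes only the coordinates in $T$. By Fubini's theorem, the operators of disjoint sets commute.

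Put $U=H\cup H'$ and $h=R_HR_{H'}r$. The sets $U$, $H\cup j$ and $H'\cup j$, each with weight one, form a pair cover of $U\cup j$. By (1),

$$
\|h-R_{U\cup j}h\|^2-\|h-R_Uh\|^2\le\|h-R_{H\cup j}h\|^2+\|h-R_{H'\cup j}h\|^2 .
$$

The left side equals $\|(R_U-R_{U\cup j})h\|^2=\Delta_j(U)$. By commutation,

$$
h-R_{H\cup j}h=R_{H'}(R_H-R_{H\cup j})r,
$$

whose squared norm is at most $\Delta_j(H)$. The last term is at most $\Delta_j(H')$ in the same way. ∎

### C.2 Proof of Theorem 4.2

*Part (a).* Use the $k+2$ gaps of $s\cup j$. With probability $1/(k+1)$, the variable $j$ comes first within $s\cup j$, and then $H_j=G_1$. Thus $\mathbb E\,\Delta_j(G_1)\le(k+1)\phi_j$. By Lemma C.1 and exchangeability,

$$
v(s\cup j)-v(s)=\Delta_j(G_1\cup\dots\cup G_{k+2})\le(k+2)\,\mathbb E\,\Delta_j(G_1)\le(k+1)(k+2)\phi_j .
$$

*Part (b).* Use the gaps of $s$. The increments of the variables in $G_1$ sum to $c(G_1)$, so $\phi(N\setminus s)\ge\mathbb E\,c(G_1)$. Any two variables outside $s$, equal or distinct, both lie in $G_1$ with probability at least $1/\binom{k+2}2$. Hence $\alpha_T=\binom{k+2}2\Pr(G_1=T)$ is a pair cover of $N\setminus s$. Lemma 4.1 gives

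$$
1-v(s)=c(N\setminus s)\le\binom{k+2}2\mathbb E\,c(G_1).
$$

*Part (c).* Let $\delta=c(N\setminus s)$, and let $A_i$ consist of the first $i$ members of $s$ in the ordering. Define

$$
C(i,l)=\mathbb E\,c(A_i\cup G_1\cup\dots\cup G_l),\qquad J_i=C(i,i)-C(i-1,i)\ge0 .
$$

Then $\phi(s)=\sum_{i=1}^kJ_i$.

For $1\le i\le k$, the set $A_i\cup G_1\cup\dots\cup G_{i+1}$ consists of $i+2$ blocks. The sets obtained by deleting one block, each with weight $1/i$, form a pair cover of it. Deleting $A_i$ leaves a set of cost at most $\delta$. By Lemma 4.1 and exchangeability,

$$
C(i,i+1)\le\frac{i+1}{i}\,C(i,i)+\frac\delta i .
$$

With $u_i=C(i,i+1)/(i+1)$, this reads

$$
u_i\le u_{i-1}+\frac{J_i}{i}+\frac{\delta}{i(i+1)} .
$$

Since $u_0\le\delta$ and $u_k=\Phi/(k+1)$, summing over $i$ gives $\Phi/(k+1)\le\phi(s)+2\delta$. ∎

### C.3 Proof of Theorem 4.3

Let $|s|\le k$. Start from $s\cap\hat s$ and add the members of $s\setminus\hat s$ one at a time. By monotonicity and Theorem 4.2(a),

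$$
v(s)-v(\hat s)\le v(s)-v(s\cap\hat s)\le\tau\sum_{i=0}^{k-1}(i+1)(i+2)=\frac{k(k+1)(k+2)}3\,\tau .
$$

For $\hat s_K$, take $\tau=\Phi/(K+1)$. Finally, $\Phi\le1$ because $q$ is itself a function of $Q$. ∎

### C.4 Proof of Theorem 4.4

The proofs of Theorem 4.2(b) and (c) use only monotonicity and Lemma 4.1, which gives the last two assertions. For the others, we show that every $A\subseteq s$ satisfies

$$
1-v(s\setminus A)\le3\kappa^2k^2\epsilon,\qquad\text{where }\epsilon=\phi(A)+\delta. \tag{3}
$$

The two displayed claims follow by taking $A=s$ and $A=s\setminus\hat s_K$.

Use the gaps of $s$. For distinct $i,j\in A$, put

$$
x_j=\mathbb E\,c(j\cup G_1),\quad y_i=\mathbb E\,c(i\cup G_1\cup G_2),\quad y_{ij}=\mathbb E\,c(\{i,j\}\cup G_1\cup G_2).
$$

The orderings in which $j$ is first within $s$ give $x_j\le k\phi_j+\delta$. Hence $\sum_{j\in A}x_j\le k\epsilon$. The orderings in which $j$ is second give

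$$
\sum_{i\in A\setminus j}(y_{ij}-y_i)\le k(k-1)\phi_j .
$$

The pair cover by $i\cup G_1$, $i\cup G_2$ and $G_1\cup G_2$ gives $y_i\le\kappa(2x_i+\delta)$. Summing over unordered pairs,

$$
\sum_{\{i,j\}\subseteq A}y_{ij}\le\tfrac12k(k-1)\big(\phi(A)+2\kappa\epsilon+\kappa\delta\big)\le\tfrac32\kappa k(k-1)\epsilon .
$$

Now cover $A\cup(N\setminus s)$ by the set $N\setminus s$, all sets $j\cup G_l$, and all sets $\{i,j\}\cup G_1\cup G_2$, with $i,j\in A$ and each with weight one. Applying Lemma 4.1 and averaging gives

$$
1-v(s\setminus A)\le\kappa\Big[1+k(k+1)+\tfrac32\kappa k(k-1)\Big]\epsilon\le3\kappa^2k^2\epsilon .
$$

This is (3). ∎

### C.5 Proof of Theorem 4.5

Maximize $\sum_e\gamma_e$ over $\gamma\ge0$, subject to $\sum_{e\subseteq H}\gamma_e\le c(H)$ for all $H$. The dual program minimizes $\sum_T\alpha_Tc(T)$ over pair covers of $N$. Its value is at least $\Phi$ by Lemma 4.1, and $\alpha_N=1$ attains $\Phi$. Strong duality provides $\gamma$. This is the duality behind the valuation class MPH-2 of Feige et al. (2015).

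Every $e$ that meets $s$ gives at least half its weight to $s$. Therefore

$$
\psi(s)\ge\tfrac12\big(\Phi-c(N\setminus s)\big)=\tfrac12\big(v(s)-v(\emptyset)\big).
$$

For optimality, take $2k$ independent standard normal features, with $\operatorname{logit}q=\sum_{j\le2k}Z_j$ and $\operatorname{logit}r=\sum_{j\le k}Z_j$. Then $\Phi>0$, and both the first $k$ and the last $k$ variables explain the shift. One of these two sets receives at most $\Phi/2$. ∎

## D Proofs for the examples

### D.1 Games defined by graphs

For disjoint sets $A,A',B,F\subseteq N$, form the graph with all edges between $A$ and $A'$, and all edges between $B$ and $A\cup A'\cup F$. Let $\chi[A,A',B,F](H)$ be the indicator that $H$ contains an edge.

**Lemma D.1.** *Every convex combination of such indicators is a limit of cost functions $c$ of Gaussian-logistic models. In each of these models, the union of the sets $A$ and $B$ that occur explains the shift.*

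*Proof.* First consider one graph, and let $L$ be large. Set

- $\beta_j=1$ on $A\cup A'\cup B$, $\beta_j=L^{-3/2}$ on $F$, and $\beta_j=0$ elsewhere;
- $\xi_j=L$ on $A$, $\xi_j=L^2$ on $B$, and $\xi_j=0$ elsewhere.

Let $W$ be uniform on $[0,2\pi)$ and define

$$
r=q+q(1-q)\cos(\xi^\top Z+W)\in(0,1).
$$

Then $A\cup B$ explains the shift. Given $(W,Q,Z_{N\setminus H})$, the variable $\xi^\top Z$ is normal. Its mean $\mu$ does not depend on $W$, and its variance is

$$
\rho(H)=\min_{a\in\mathbb R}\sum_{j\in H}(\xi_j-a\beta_j)^2 .
$$

The conditional mean of the cosine is $e^{-\rho(H)/2}\cos(\mu+W)$. Averaging over $W$ gives $\|R_H(r-q)\|^2=e^{-\rho(H)}\|r-q\|^2$. Since $R_Hq=q$, we obtain $c(H)=1-e^{-\rho(H)}$.

If $H$ contains an edge $\{i,j\}$, then as $L\to\infty$,

$$
\rho(H)\ge\frac{(\xi_i\beta_j-\xi_j\beta_i)^2}{\beta_i^2+\beta_j^2}\to\infty .
$$

Otherwise, the members of $H$ with $\beta_j\ne0$ lie within $B$, within $A'\cup F$, or within $A\cup F$. Taking $a=L^2$, $0$ or $L$, respectively, gives $\rho(H)\le|F|/L\to0$.

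For a convex combination, add an independent discrete component to $W$ that selects the graph. The cost function is then an average over strata, with weights proportional to the stratum probability times the mean of $(r-q)^2$ in that stratum. For each $L$, choose the probabilities to obtain the required weights. ∎

### D.2 Proof of Theorem 5.1

In a game $\chi$, the Shapley value of a variable is the probability that it completes the first edge in a random ordering. Values and Shapley values are continuous in $c$, so strict inequalities pass to the models of Lemma D.1.

*The constants in (a) and (b).* Consider $\chi[\{j\},\{j'\},B,F]$ with $|B|=b\ge1$ and $|F|=n$. Here $v(B)=0$ and $v(B\cup j)=1$.

The first non-isolated variable belongs to $B$ with probability at most $b/n$. Outside this event, the first member of $B$ completes the first edge, unless both $j$ and $j'$ precede it. Consequently,

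$$
\phi_j,\ \phi_{j'}\le\frac1{(b+1)(b+2)}+\frac bn,\qquad
\phi(N\setminus B)\le\frac2{(b+1)(b+2)}+\frac bn. \tag{4}
$$

Take $s=B$ and let $n\to\infty$.

*The constant in (c).* In $\chi[s,\{j'\},\emptyset,\emptyset]$, a member of $s$ completes the first edge exactly when $j'$ precedes all of $s$. This has probability $1/(k+1)$. Take $m>2k$ and average over $j'\notin s$. Then $\Phi=1$ and $\phi(s)=1/(k+1)$. Every explaining set contains either $s$ or $N\setminus s$, so $s$ is the unique smallest one.

*Part (ii).* Split $s$ into sets $A$ and $B$ of sizes $a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$. Introduce a new variable $j'$ for each $j\in A$, a set $F$ of size $n$, and $K$ further variables called decoys. Form the following convex combination.

- Give weight $\lambda/a$ to $\chi[\{j\},\{j'\},B,F]$ for each $j\in A$.
- Give weight $(1-\lambda)/K$ to the single edge joining each decoy to one fixed member of $B$. That member plays the role of the first set in Lemma D.1.

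The set $s$ explains the shift in the approximating models. Put $\mu_k=a(b+1)(b+2)$. Since $a(b+1)\ge k^2/4$ and $b+2>k/2$, we have $\mu_k>k^3/8$. We can therefore choose

$$
\frac{k^3}{k^3+16K}<\lambda<\frac{\mu_k}{\mu_k+2K}.
$$

Each decoy has Shapley value $(1-\lambda)/(2K)$. By (4), each $j\in A$ and each $j'$ has Shapley value at most $\lambda/\mu_k+b/n$, which is strictly smaller for large $n$. So $\hat s_K$ contains none of the variables $j$ or $j'$. Its complement contains every edge $\{j,j'\}$, and hence $1-v(\hat s_K)\ge\lambda$. ∎

### D.3 Proof of Theorem 5.2

We encode the secret-sharing scheme of Ito et al. (1987) in one level set of $Q$. No baseline variable is needed. Put $\bar c(H)=1-u(N\setminus H)$, which vanishes when $|H|\le1$.

List the subsets of size at least two as $T_1,T_2,\dots$. Draw independent uniform signs $\sigma_{jl}$ for $j\in T_l$. Let $a_{jl}=1-|T_l|$ if $j=\min T_l$, and $a_{jl}=1$ otherwise. Define the independent features

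$$
Z_j=\sum_{l:\,j\in T_l}(4m)^{-l}a_{jl}\sigma_{jl}.
$$

A sum $\sum_l(4m)^{-l}n_l$ with integers $|n_l|\le2m$ vanishes only if every $n_l$ does. So $Z_j$ determines its own signs. Moreover, the event $E=\{\sum_jZ_j=0\}=\{Q=1/2\}$ occurs exactly when, for every $l$, the signs $\sigma_{jl}$ share a common value $\epsilon_l$.

Given $E$, the $\epsilon_l$ are independent and uniform. Observing $Z_{N\setminus H}$ reveals those with $T_l\not\subseteq H$ and leaves the others independent and uniform.

Let $0=t_0<t_1<\dots<t_n=1$ be the distinct values of $\bar c$. On $E$, define

$$
h=\sum_{i=1}^n\sqrt{t_i-t_{i-1}}\prod_{l:\ \bar c(T_l)\ge t_i}\epsilon_l .
$$

Set $r=q+\eta h\mathbf 1_E$, with $\eta>0$ small enough that $r\in(0,1)$.

The $n$ products involve distinct sets of signs, so they are orthonormal given $E$. If $\bar c(H)\ge t_i$, the $i$th product contains the unrevealed sign indexed by $H$, and its conditional mean is zero. If $\bar c(H)<t_i$, monotonicity shows that all its signs are revealed. Therefore

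$$
c(H)=\sum_{i\ge1:\ t_i\le\bar c(H)}(t_i-t_{i-1})=\bar c(H),
$$

and $v=u$. ∎
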